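# A ONE-INTEGRAL CONVERGENCE PROOF FOR PRECONDITIONED METHODS WITH WEIGHT DECAY

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

Kreinin and Beznosikov bound the number of iterations that a preconditioned gradient method with weight decay needs to reach an almost stationary point of a modified objective. We prove their bound, with the same step sizes and constants, by a single line integral. We join consecutive iterates by a curve along which the preconditioner cancels, so that no smoothness estimate for the modified regularizer is needed. Their linear rate follows from the same inequality.

**Keywords** AdamW · Preconditioning · Regularization · Weight Decay · PL-condition

## 1 Introduction

Training a model usually amounts to solving

$$\min_{w\in\mathbb R^d} f(w). \tag{1}$$

Adaptive methods for (1), such as Adam [Kingma and Ba, 2015], rescale the gradient by the inverse of a positive definite matrix $D_t$. They are often analyzed through bounds on the spectrum of $D_t$ [Sadiev et al., 2022]. Weight decay [Loshchilov and Hutter, 2019] adds the gradient of a regularizer $r$ after the rescaling.

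**Algorithm 1** Preconditioned method with weight decay

> **Require:** $\eta, w_0, f, r$
> **for** $t=0,1,2,\dots$ **do**
> &emsp; choose a preconditioner $D_t$
> &emsp; $w_{t+1}=w_t-\eta\,\big(D_t^{-1}\nabla f(w_t)+\nabla r(w_t)\big)$
> **end for**

In general this method does not minimize $f+r$. For a fixed preconditioner, Loshchilov and Hutter [2019] observed that weight decay acts as a rescaled quadratic penalty. Zhou et al. [2024] study stochastic AdamW through a penalty that changes with time. Chen et al. [2024] and Xie and Li [2024] relate Lion and AdamW, respectively, to optimization over a box.

The closest work is that of Kreinin and Beznosikov, cited below as [KB], to whom Theorems 1 and 2 are due. They introduce a modified regularizer $\tilde r$ with $\nabla\tilde r=D_t\nabla r$. Their main proof bounds $f$ by a quadratic, eliminates $\nabla f$ using the update rule, changes the norm, and adds the inequality

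$$\tilde r(w_{t+1})\le \tilde r(w_t)+\langle D_t\nabla r(w_t),w_{t+1}-w_t\rangle+\frac l2\|w_{t+1}-w_t\|_{D_t}^2, \tag{2}$$

where $\|x\|_A^2=\langle x,Ax\rangle$.

Inequality (2) is not derived in [KB], and it is not immediate from $l$-smoothness of $r$. The direct estimate gives the remainder $\frac l2\|D_t\|\,\|w_{t+1}-w_t\|^2$, which leads to a smaller range of step sizes. One way to obtain (2) is to mollify $r$, show that its Hessian commutes with $D_t$, and pass to the limit. The same issue arises if the textbook descent lemma is applied to $f+\tilde r$ directly.

Our contributions are the following.

- **A proof by one integral.** We do not treat $f$ and $\tilde r$ separately, and we use neither (2) nor second derivatives. The only smoothness we need is that the update direction is Lipschitz, which follows from the triangle inequality.
- **The same conclusions.** Both theorems keep their step sizes and constants. Convexity of $f$ is not needed, and $D_t$ may change at every step.
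- **An explicit initial gap.** As a supplement, not used in the main proof, we bound the initial gap for the simplified AdamW of [KB] with ordinary weight decay.

The ingredients are classical. Summing one-step decreases is the standard analysis of gradient descent [Nesterov, 2004], and the passage to a linear rate is due to Polyak [1963]. The matrix integral we use is the one that solves the Lyapunov equation [Khalil, 2002]. What we add is the choice of the path of integration.

## 2 Problem statement

Following [KB], we measure progress by the modified objective

$$\tilde F_t=f+\tilde r_t,\qquad \nabla\tilde r_t=D_t\nabla r .$$

As in their proof, $w_t$ is an *$\varepsilon$-approximate solution* if $\|G_t\|^2\le\varepsilon$, where

$$G_t=\nabla\tilde F_t(w_t)=\nabla f(w_t)+D_t\nabla r(w_t).$$

Each $\tilde r_t$ is determined up to an additive constant. We choose these constants so that $\tilde F_{t+1}(w_{t+1})=\tilde F_t(w_{t+1})$. Given a lower bound $\tilde F^*$ for the numbers $\tilde F_t(w_t)$, we put $\Delta_t=\tilde F_t(w_t)-\tilde F^*\ge0$. Then

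$$\Delta_{t+1}-\Delta_t=\tilde F_t(w_{t+1})-\tilde F_t(w_t). \tag{3}$$

In [KB] one function $\tilde F$ is used for all steps and $\tilde F^*$ is its minimum. This is the special case $\tilde F_t=\tilde F$, in which our $\Delta_0$ is exactly theirs.

Two points in [KB] need interpretation.

1. Their pseudocode has a separate coefficient $\lambda$ in front of $\nabla r$. It can be absorbed into $r$, and Algorithm 1 is the recursion used in their proof.
2. Their theorems refer to an Assumption 5 that is not printed, and to constants $l,\alpha,\Gamma$ that are not defined. In Section 4 we recover these hypotheses from their use in the proof. Remark 1 covers another possible reading.

## 3 Examples

Two examples with $d=1$ show what can be expected.

**Example 1 (the bound is attained).** Let $f=Lw^2/2$, $r=lw^2/2$, $D_t=\alpha$ and $w_0\neq0$. Write $\tilde L=L+l\alpha$. Then $w_{t+1}=(1-\eta\tilde L/\alpha)w_t$, $G_t=\tilde Lw_t$ and $\Delta_0=\tilde Lw_0^2/2$. For $0<\eta<2\alpha/\tilde L$, summing a geometric series gives

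$$\sum_{t\ge0}G_t^2=\frac{2\Delta_0\alpha^2}{(2\alpha-\tilde L\eta)\eta},$$

which is equality in Theorem 1. For $\eta\ge2\alpha/\tilde L$, the sequence $|G_t|$ never decreases.

**Example 2 (the lower bound $\tilde F^*$ is needed).** Let $f=w$, $r=w^2/2$, $\eta=1$, $w_0=-1/2$ and $D_t=1,2,1,2,\dots$ The step size is admissible, with $L=1/2$ and $l=\alpha=1$. We have $w_{t+1}=-1/D_t$, so $G_t$ alternates between $1/2$ and $-1$ forever. The values $\tilde F_t(w_t)$ fall by $3/8$ in every period. Thus convexity, smoothness and spectral bounds alone do not give convergence.

## 4 Theory

**Assumption 1 (Smoothness).** *The gradients $\nabla f$ and $\nabla r$ are Lipschitz with constants $L$ and $l$.*

**Assumption 2 (Preconditioner).** *Each $D_t$ is symmetric, and $\alpha I\preceq D_t\preceq\Gamma I$ with $\alpha>0$.*

**Assumption 3 ($\Delta_0$ is defined).** *The functions $\tilde r_t$ and a finite lower bound $\tilde F^*$ of Section 2 exist.*

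Assumption 3 is presupposed by the statement in [KB], whose bound contains $\Delta_0$. The functions $\tilde r_t$ always exist when $D_t$ is diagonal and $r$ is a sum of functions of single coordinates. We write

$$\tilde L=L+l\alpha,\qquad c=\eta-\frac{\tilde L\eta^2}{2\alpha}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\eta<2\alpha/(L+l\alpha)$. Then*

$$\sum_{t\ge0}\|G_t\|^2\le\frac{\Gamma\Delta_0}{c}.$$

*In particular, for every $\varepsilon>0$, Algorithm 1 reaches an $\varepsilon$-approximate solution $w_T$ with*

$$T\le\frac{2\Delta_0\Gamma\alpha}{(2\alpha-\tilde L\eta)\,\eta\,\varepsilon}.$$

For the linear rate we use the Polyak–Łojasiewicz inequality, in the form in which it is invoked in [KB].

**Assumption 4 (PL-condition).** *There is $\mu>0$ such that $\|G_t\|_{D_t^{-1}}^2\ge2\mu\Delta_t$ for all $t$.*

**Theorem 2.** *Let Assumptions 1–4 hold, $0<\eta<2\alpha/\tilde L$ and $0<\varepsilon<\Delta_0$. Then $\Delta_T\le\varepsilon$ whenever*

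$$T\ge\frac{\ln(\Delta_0/\varepsilon)}{2\mu\eta^2\left(\frac1\eta-\frac{\tilde L}{2\alpha}\right)}.$$

The statement in [KB] also admits $\eta=2\alpha/\tilde L$, where the bound is infinite and there is nothing to prove. Remark 2 relates Assumption 4 to strong convexity.

When $D_t$ varies, $\Delta_0$ may depend on the trajectory. The next statement bounds it for the simplified AdamW of [KB]. Its preconditioner $\operatorname{diag}(|\partial_if(w_t)|)$ agrees with the one below whenever it satisfies Assumption 2.

**Proposition 1.** *Let $f$ be convex with $L$-Lipschitz gradient, let $r=\frac l2\|w\|^2$ with $l>0$, and let*

$$D_t=\operatorname{diag}\big(\max\{\alpha,|\partial_if(w_t)|\}\big)\preceq\Gamma I .$$

*If $0<\eta<2\alpha/\tilde L$ and $\eta l\le1$, then Assumption 3 holds with*

$$\Delta_0=2\big(f(w_0)+\Gamma r(w_0)-\inf(f+\alpha r)\big).$$

## 5 Appendix

### Proof of Theorem 1

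Fix $t$ and write $D=D_t$. The update direction

$$V=D^{-1}\nabla f+\nabla r=D^{-1}\nabla\tilde F_t$$

is Lipschitz with constant $L/\alpha+l=\tilde L/\alpha$. Put $v=V(w_t)$ and

$$z_s=-\eta\,e^{-sD^{-1}}v,\qquad s\ge0 .$$

The curve $w_t+z_s$ starts at $w_{t+1}$ and tends to $w_t$. Its velocity is $-D^{-1}z_s$, so

$$\frac{d}{ds}\tilde F_t(w_t+z_s)=-\langle V(w_t+z_s),z_s\rangle.$$

Diagonalizing $D$ shows that $\int_0^\infty e^{-ksD^{-1}}ds=D/k$ for $k=1,2$. Hence, by (3),

$$
\begin{aligned}
\Delta_{t+1}-\Delta_t&=\int_0^\infty\langle V(w_t+z_s),z_s\rangle\,ds\\
&\le\int_0^\infty\Big(\langle v,z_s\rangle+\frac{\tilde L}{\alpha}\|z_s\|^2\Big)ds
=\Big(-\eta+\frac{\tilde L\eta^2}{2\alpha}\Big)\|v\|_D^2
=-c\,\|G_t\|_{D_t^{-1}}^2 .
\end{aligned}\tag{4}
$$

Since $c>0$, $\|G_t\|_{D_t^{-1}}^2\ge\|G_t\|^2/\Gamma$ and $\Delta_t\ge0$, summing over $t$ gives $\sum_t\|G_t\|^2\le\Gamma\Delta_0/c$. Therefore at most $\Gamma\Delta_0/(c\varepsilon)$ indices satisfy $\|G_t\|^2>\varepsilon$, which is the stated bound on $T$. $\square$

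### Proof of Theorem 2

By (4) and Assumption 4, $\Delta_{t+1}\le(1-2\mu c)\Delta_t\le e^{-2\mu c}\Delta_t$. Hence $\Delta_T\le e^{-2\mu cT}\Delta_0\le\varepsilon$. $\square$

### Remarks on the hypotheses

**Remark 1.** We read the missing Assumption 5 of [KB] as $l$-smoothness of $r$. If (2) is itself taken as the assumption, the conclusions are unchanged. Adding (2) to

$$f(w_{t+1})\le f(w_t)+\langle\nabla f(w_t),w_{t+1}-w_t\rangle+\frac{L}{2\alpha}\|w_{t+1}-w_t\|_{D_t}^2$$

gives the conclusion of (4), as in [KB].

**Remark 2.** Suppose, as in [KB], that $\tilde F=f+\tilde r$ is a single function and $\tilde F^*=\inf\tilde F$. If $f$ is $m$-strongly convex and $r$ is convex, then Assumption 4 holds with $\mu=m/\Gamma$.

To see this, take any $w,z$ and put $D=D_0$, $z_s=e^{-sD^{-1}}z$. Monotonicity of $\nabla r$ gives

$$\tilde r(w+z)-\tilde r(w)=\int_0^\infty\langle\nabla r(w+z_s),z_s\rangle\,ds\ge\langle\nabla r(w),Dz\rangle=\langle\nabla\tilde r(w),z\rangle .$$

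Thus $\tilde F(w_t+z)\ge\tilde F(w_t)+\langle G_t,z\rangle+\frac m2\|z\|^2$. Minimizing over $z$ yields $2m\Delta_t\le\|G_t\|^2\le\Gamma\|G_t\|^2_{D_t^{-1}}$.

In [KB] one letter denotes both $m$ and $\mu$, but the factor $\Gamma$ cannot be omitted. For $f=w^2/2$, $r=0$, $\eta=1$ and $D_t=\alpha=\Gamma\ge2$, we have $m=1$ and $\Delta_T=(1-1/\Gamma)^{2T}\Delta_0$.

### Proof of Proposition 1

We compare $\tilde F_t$ with $H=f+\alpha r$, which is strongly convex and hence bounded below. Both this function and the geometric approach of the iterates to a box appear in Chen et al. [2024], in the Huber case of their framework.

Fix $t$ and put $u=D_t^{-1}\nabla f(w_t)$, $p=lw_t$, $v=u+p$ and $B=D_t-\alpha I$. Then $|u_i|\le1$, with equality whenever $B_{ii}>0$. The gradient of $H$ is $\tilde L$-Lipschitz and $\nabla H(w_t)=\alpha v+Bu$, so

$$h_t:=H(w_t)-H(w_{t+1})\ge\eta\langle\alpha v+Bu,v\rangle-\frac{\tilde L\eta^2}{2}\|v\|^2\ge\eta\langle Bu,v\rangle .$$

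Up to a constant, $\tilde F_t$ is $H$ plus the convex function $\frac l2\langle w,Bw\rangle$. Therefore

$$\tilde F_t(w_t)-\tilde F_t(w_{t+1})\le h_t+\eta\langle Bp,v\rangle\le2h_t+\eta\langle B(p-u),p+u\rangle=2h_t+\eta\sum_iB_{ii}(p_i^2-1).$$

Since $lw_{t+1}=(1-\eta l)p-\eta l\,u$, convexity of the square gives

$$l^2w_{t+1,i}^2-1\le(1-\eta l)(l^2w_{t,i}^2-1).$$

By induction, $p_i^2-1\le(1-\eta l)^t\,l^2w_{0,i}^2$. Summing over $t<T$ and using $0\le B_{ii}\le\Gamma-\alpha$, we obtain, for every $T$,

$$\tilde F_0(w_0)-\tilde F_T(w_T)\le2\big(H(w_0)-\inf H\big)+(\Gamma-\alpha)\,l\|w_0\|^2 .$$

The right-hand side is the stated value of $\Delta_0$. $\square$

## References

Lizhang Chen, Bo Liu, Kaizhao Liang, and Qiang Liu. Lion secretly solves constrained optimization, as Lyapunov predicts. In *International Conference on Learning Representations*, 2024. arXiv:2310.05898.

Hassan K. Khalil. *Nonlinear Systems*. Prentice Hall, third edition, 2002.

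Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. In *International Conference on Learning Representations*, 2015.

[KB] M. Kreinin and A. Beznosikov. Methods with preconditioning with weight decay regularization. Preprint.

Ilya Loshchilov and Frank Hutter. Decoupled weight decay regularization. In *International Conference on Learning Representations*, 2019.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Boris T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

Abdurakhmon Sadiev, Aleksandr Beznosikov, Abdulla Jasem Almansoori, Dmitry Kamzolov, Rachael Tappenden, and Martin Takáč. Stochastic gradient methods with preconditioned updates. *arXiv preprint arXiv:2206.00285*, 2022.

Shuo Xie and Zhiyuan Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235:54488–54510, 2024.

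Pan Zhou, Xingyu Xie, Zhouchen Lin, and Shuicheng Yan. Towards understanding convergence and generalization of AdamW. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2024.
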